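# Learning Theory of the Randomized Sparse Kaczmarz Method in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei and Zhou proved that the randomized sparse Kaczmarz method with noisy samples in $\mathbb R^d$ converges in expectation exactly when its step sizes $\eta_t$ tend to zero and are not summable. They left the case of functional data open. We give necessary and sufficient conditions in infinite dimensions, with no error bound, source condition, or capacity assumption. In $L^2[0,1]$, the method converges for all admissible sampling measures if and only if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. In $\ell^2$, a positive threshold allows much larger steps. For outputs with a finite $p$th moment, $2<p<4$, and nonincreasing steps, the exact condition is $\sum\eta_t=\infty$ and $\eta_t=O(t^{-2/(p+2)})$. Under a source condition, the last iterate also attains the dimension-free minimax rate $T^{-p/(2p+2)}$ for every $2\le p<\infty$. The proofs rest on an error decomposition in which part of the noise, possibly large in norm, is absorbed by the soft-thresholding operator.

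**Key words.** randomized sparse Kaczmarz method, online learning, functional data, soft thresholding, Bregman distance

**AMS subject classifications.** 68Q32, 62L20, 65J22

## 1. Introduction

Online algorithms process one example per iteration, which makes them attractive for large collections of curves, images, or coefficient sequences. The dimension of such data reflects only a choice of discretization, so one wants a convergence theory that does not depend on it. This paper develops such a theory for the randomized sparse Kaczmarz method (RSK).

Let $H$ be one of the real Hilbert spaces $\mathbb R^d$, $\ell^2$, $L^2[0,1]$, with norm $\|\cdot\|$, and let $\|\cdot\|_q$ denote the $\ell^q$ or $L^q$ norm. For $\lambda\ge0$, the soft-thresholding operator $S_\lambda(v)=\operatorname{sgn}(v)\max\{|v|-\lambda,0\}$ acts pointwise on $H$.

**Definition 1.** *Given examples $z_t=(x_t,y_t)\in H\times\mathbb R$ and positive step sizes $\eta_t$, the RSK starts from $w_1=v_1=0$ and sets*
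$$v_{t+1}=v_t-\eta_t(\langle w_t,x_t\rangle-y_t)x_t,\qquad w_{t+1}=S_\lambda(v_{t+1}).\tag{1.1}$$

The sparse Kaczmarz iteration was studied for consistent linear systems in [11, 15]. The form (1.1) is due to Lei and Zhou [9]. As in their work, the examples are independent copies of a pair $(X,Y)$ with law $\rho$. With the covariance operator $Cw=\mathbb E[\langle w,X\rangle X]$, the target is
$$w^*=\arg\min_{w\in W^*}\Psi(w),\qquad \Psi(w)=\lambda\|w\|_1+\tfrac12\|w\|^2,\qquad W^*=\{w:Cw=\mathbb E[YX]\}.\tag{1.2}$$

The main theorem of [9], which extends the case $\lambda=0$ treated in [10], reads as follows. Suppose that $H=\mathbb R^d$, that $X$ is bounded, that $w^*\neq0$ has support $I$, and that $\inf_w\mathbb E\|(\langle w,X\rangle-Y)X(I)\|>0$. Then $\mathbb E\|w_T-w^*\|^2\to0$ if and only if
$$\lim_{t\to\infty}\eta_t=0\quad\text{and}\quad\sum_{t=1}^\infty\eta_t=\infty.\tag{1.3}$$
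The proof bounds a Bregman distance by a multiple of the excess generalization error. The multiple depends on $d$ and on the smallest positive eigenvalue of $C$, so the argument does not pass to infinite dimensions. The extension to $L^2[0,1]$ is proposed as a problem in [9, section 2].

Later work on independent noise [17, 18] is also finite dimensional and assumes an error bound of the same kind. In infinite dimensions, the closest results we know are those of Jin, Lu, and Zhang [8] and Jin [7] on stochastic mirror descent for finitely many operator equations. They concern exact data, or early stopping as the noise level tends to zero, and do not give convergence at a fixed noise level. For $\lambda=0$ the iteration is linear, and convergence in norm has been studied under source and capacity conditions [5, 6]. Batch estimators with an $\ell^1$ penalty are analyzed in [13].

We solve the problem for $L^2[0,1]$ and show that $\ell^2$ has a different answer. Square summability of the steps is necessary in $L^2[0,1]$, and also in $\ell^2$ when $\lambda=0$. In $\ell^2$ with $\lambda>0$, it can be dropped as soon as the outputs have a moment of order greater than two. The reason is that noise in the directions where $C$ is small has small coordinates, even when its norm is large, so the threshold removes it. The main difficulty is to use this fact for the last iterate, which may have many coordinates at the threshold. We do so by comparing with points that are moved slightly toward a fixed vector, at a rate tied to the remaining sum of step sizes.

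## 2. Main results

We assume that $X$ is bounded. After rescaling the examples and the step sizes, we may take $\|X\|\le1$. For $2\le p\le\infty$, let $\mathcal P_p$ be the set of measures $\rho$ such that $\|X\|\le1$, $Y\in L^p(\rho)$, and $\Psi$ is finite somewhere on $W^*$. The last requirement says only that $w^*$ exists, and it is automatic in $\mathbb R^d$. The regression function need not be linear. Write
$$\varepsilon=Y-\langle w^*,X\rangle,\qquad \sigma^2=\mathbb E\varepsilon^2,\qquad\Gamma_T=\sum_{t=1}^T\eta_t,\qquad Q_T=\sum_{t=1}^T\eta_t^2.$$

We say that the RSK *converges on $\mathcal P_p$* if $\mathbb E\|w_T-w^*\|^2\to0$ for every $\rho\in\mathcal P_p$. A criterion involving only the step sizes has to refer to the whole class, because the class contains finite-dimensional problems, for which (1.3) is enough.

The first theorem concerns sequence data. Sufficiency is proved in section 4 and necessity in section 5.

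**Theorem 1.** *Let $H=\ell^2$, $\lambda>0$, and $2\le p<4$, and let $\{\eta_t\}$ be nonincreasing. The RSK converges on $\mathcal P_p$ if and only if*
$$\Gamma_T\to\infty\quad\text{and}\quad Q_T=O\big(\Gamma_T^{1-2/p}\big).\tag{2.1}$$
*For $2<p<4$, this is equivalent to*
$$\sum_{t=1}^\infty\eta_t=\infty\quad\text{and}\quad\eta_t=O\big(t^{-2/(p+2)}\big),\tag{2.2}$$
*and (2.2) is sufficient even without monotonicity.*

The second theorem settles the case of functional data. The linear method is included for comparison. The almost sure statement is proved in section 6.

**Theorem 2.** *Let $H=L^2[0,1]$ and $\lambda\ge0$, or let $H=\ell^2$ and $\lambda=0$. For any $2\le p\le\infty$ and any positive step sizes, the RSK converges on $\mathcal P_p$ if and only if*
$$\sum_{t=1}^\infty\eta_t=\infty\quad\text{and}\quad\sum_{t=1}^\infty\eta_t^2<\infty.\tag{2.3}$$
*Under (2.3), we also have $\|w_t-w^*\|\to0$ almost surely.*

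**Table 1.** *Exponents for which $\eta_t=\eta_1t^{-\theta}$ gives convergence on $\mathcal P_p$, $2<p<4$.*

| Setting | Exact range | Source |
|---|---|---|
| $\mathbb R^d$ | $0<\theta\le1$ | [9] |
| $\ell^2$, $\lambda>0$ | $2/(p+2)\le\theta\le1$ | Theorem 1 |
| $L^2[0,1]$, or $\ell^2$ with $\lambda=0$ | $1/2<\theta\le1$ | Theorem 2 |

The exponent $2/(p+2)$ also occurs in finite-dimensional stochastic approximation, through the condition $\sum\eta_t^{1+p/2}<\infty$ for almost sure convergence [1]. Here it governs convergence in expectation.

For $p\ge4$, our description in $\ell^2$ with $\lambda>0$ is incomplete. Theorem 1 and Proposition 10 show that the critical value of $\theta$ equals $1/3$ for $p=4$, and lies between $\max\{2/(p+2),2/7\}$ and $1/3$ for $p>4$. We do not determine it for $p>4$, and we do not decide the endpoint $\theta=1/3$ for $p=4$.

The third theorem, proved in section 6, gives rates and applies in $\mathbb R^d$ as well. Let $\mathcal P_p(\Theta)$ consist of those $\rho\in\mathcal P_p$ for which $\mathbb E|\varepsilon|^p\le\Theta$ and
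$$C^{1/2}u\in\partial\Psi(w^*)\quad\text{for some }u\text{ with }\|u\|^2\le\Theta.$$
This is the benchmark source condition of regularization theory; see [7, 8].

**Theorem 3.** *Let $H=\mathbb R^d$ or $\ell^2$, $\lambda>0$, $2\le p<\infty$, and $T\ge2$.*

(a) *With the constant step size $\eta=\frac12T^{-(p+2)/(2p+2)}$,*
$$\sup_{\rho\in\mathcal P_p(\Theta)}\mathbb E\|w_T-w^*\|^2\le K\,T^{-p/(2p+2)},$$
*where $K$ depends only on $p$, $\lambda$, and $\Theta$.*

(b) *If $\dim H\ge2$ and $\Theta\ge\max\{2^p,4(1+\lambda)^2+1\}$, then every estimator $\hat w$ based on $T$ examples satisfies*
$$\sup_{\rho\in\mathcal P_p(\Theta)}\mathbb E\|\hat w-w^*\|^2\ge\tfrac14(16T)^{-p/(2p+2)}.$$

Thus the infinite-dimensional problem has the same minimax rate as the two-dimensional one. This complements the bound $O(T^{-1})$ of [9, Theorem 3], whose constant and step sizes depend on $d$ and on the spectrum of $C$.

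## 3. Error decompositions and technical tools

We work with the dual iterates $v_t$ and measure them in two norms.

### 3.1. The Bregman distance in the dual variable

The Fenchel conjugate of $\Psi$ is $\Psi^*(v)=\frac12\|S_\lambda(v)\|^2$, with gradient $S_\lambda$. Define
$$F(v)=\Psi(w^*)+\Psi^*(v)-\langle v,w^*\rangle.$$
Then $F(v_t)$ is the Bregman distance $D_\Psi^{v_t}(w^*,w_t)$ used in [9]. The function $F$ is convex and nonnegative, and $\nabla F(v)=S_\lambda(v)-w^*$ is 1-Lipschitz. Hence
$$F(v+u)\le F(v)+\langle\nabla F(v),u\rangle+\tfrac12\|u\|^2.\tag{3.1}$$
Taking $u=-\nabla F(v)$ gives the first of the following inequalities, and the second then follows from (3.1):
$$\|\nabla F(v)\|^2\le2F(v),\qquad F(v+u)\le2F(v)+\|u\|^2.\tag{3.2}$$

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $z_1,\dots,z_{t-1}$, and put
$$e_t=w_t-w^*=\nabla F(v_t),\qquad f_t=\mathbb EF(v_t),\qquad g_t=\mathbb E\langle e_t,Ce_t\rangle.$$
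By induction, every $v_t$ is square integrable. Since $\|C\|\le1$, we have $g_t\le\mathbb E\|e_t\|^2\le2f_t$. With $\varepsilon_t=y_t-\langle w^*,x_t\rangle$, the iteration becomes
$$v_{t+1}=v_t-\eta_tCe_t+\eta_t(\varepsilon_tx_t+n_t),\qquad n_t=Ce_t-\langle e_t,x_t\rangle x_t.\tag{3.3}$$
Here $\mathbb E[\varepsilon X]=0$, $\mathbb E[n_t\mid\mathcal F_t]=0$, and $\mathbb E\|n_t\|^2\le g_t$.

### 3.2. The norm induced by the covariance operator

Let $V=(\ker C)^\perp$ and $H_C=C^{1/2}V$, with the Hilbert norm $|C^{1/2}u|_C=\|u\|$ for $u\in V$. For $e\in H$ and $v\in H_C$,
$$\langle Ce,v\rangle_C=\langle e,v\rangle,\qquad|Ce|_C^2=\langle e,Ce\rangle,\qquad\|v\|\le|v|_C.\tag{3.4}$$
So the drift in (3.3) is a gradient step for $F$ in $H_C$. This dual viewpoint is known [12, 20], and comparison with a fixed dual element is the basis of the rates in [7, 8]. It cannot be applied directly here, since the noise need not belong to $H_C$.

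**Lemma 4.** (a) *We have $v_t\in V$ almost surely, and $\inf_VF=0$.*

(b) *If $\eta_t\le1$, then*
$$\mathbb E[F(v_{t+1})\mid\mathcal F_t]\le F(v_t)-\tfrac12\eta_t\langle e_t,Ce_t\rangle+\tfrac12\sigma^2\eta_t^2.\tag{3.5}$$
*If $\{\bar\eta_t\}$ is nonincreasing and $\eta_t\le\min\{1,\bar\eta_t\}$ for $t\ge m$, then*
$$\sum_{t=m}^{T}\eta_t^2g_t\le2\bar\eta_mf_m+\sigma^2\sum_{t=m}^T\bar\eta_t\eta_t^2.\tag{3.6}$$

### 3.3. Splitting the noise

Fix $\beta\in(1/2,1]$ and integers $1\le m<T$ such that $\eta_t\le1/2$ for $m\le t<T$. Put
$$r_t=\frac12+\sum_{i=t}^{T-1}\eta_i\quad(m\le t\le T),\qquad\tau_t=\frac{r_{t+1}}{r_m},\quad\alpha_t=\tau_t^\beta\quad(m\le t<T).$$
A *splitting* is a decomposition
$$\varepsilon_tx_t=a_t+b_t+c_t,\qquad m\le t<T,$$
into measurable functions of $z_t$, with $a_t$ square integrable in $H_C$ and $b_t,c_t$ square integrable in $H$. It may depend on $m$ and $T$. The part $a_t$ will be damped by the drift, $b_t$ will be removed by the threshold, and $c_t$ will be small in norm.

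Write $a_t^\circ=a_t-\mathbb Ea_t$, and similarly for $b_t$ and $c_t$. The centered parts still add up to $\varepsilon_tx_t$. Define
$$B_t=B_{t,t}=\sum_{i=m}^{t-1}\eta_ib_i^\circ,\qquad B_{s,t}=B_s+\alpha_s^{-1}(B_t-B_s)\quad(m\le s<t\le T).$$
Our main tool is the following error decomposition.

**Lemma 5.** *Let $\bar v\in H$, and let $h$ be $\mathcal F_m$-measurable with $\mathbb E|h|_C^2<\infty$. For every splitting, $f_T\le\big(27+\frac7{2\beta-1}\big)\mathcal R$, where*
$$\begin{aligned}\mathcal R={}&\max_{m\le s\le t\le T}\mathbb EF(\bar v+B_{s,t})+\sum_{t=m}^{T-1}\eta_t^2\Big(g_t+\frac{\mathbb E|a_t|_C^2}{r_{t+1}}+\mathbb E\|c_t\|^2\Big)\\&+\mathbb E\|v_m-\bar v-h\|^2+\frac{\mathbb E|h|_C^2}{r_m}.\end{aligned}$$
*If $\Gamma_T\to\infty$, and $m$ and $\bar v\in V$ are fixed, then $h$ can be chosen so that the last two terms tend to zero as $T\to\infty$.*

The next lemma controls the first term of $\mathcal R$. It expresses the principle, familiar from wavelet shrinkage [4], that thresholding removes noise with small coordinates. For a random sequence $b$, write $\nu(b)=(\mathbb E\,b(j)^2)_j$.

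**Lemma 6.** *Let $H=\mathbb R^d$ or $\ell^2$, let $\lambda>0$, and let $k\ge2$ be an integer. Suppose that*
$$\Big(\sum_{t=s}^{T-1}\eta_t^2\|\nu(b_t)\|_k\Big)^k+\sum_{t=s}^{T-1}\eta_t^{2k}\,\mathbb E\|b_t\|^{2k}\le\delta\,\alpha_s^{2k},\qquad m\le s<T.\tag{3.7}$$
*Let $J$ be the finite set $\{j:|\bar v(j)|>\lambda/2\}$. Then, with $K$ depending only on $k$ and $\lambda$,*
$$\max_{m\le s\le t\le T}\mathbb EF(\bar v+B_{s,t})\le F(\bar v)+K\delta+K|J|\delta^{1/k}.$$
*The last term can be omitted if every $b_t$ vanishes on $J$.*

## 4. Sufficiency of convergence in expectation

We first prove the three lemmas and then apply them to two splittings.

*Proof of Lemma 4.* (a) For $u\in\ker C$, we have $\mathbb E\langle u,X\rangle^2=0$. By separability, $X\in V$ almost surely, and hence so is $v_t$. The conjugate of $F$ is $F^*(e)=\Psi(w^*+e)-\Psi(w^*)$. Since $F$ is finite, convex, and continuous, Fenchel–Rockafellar duality [2, Theorem 1.12] gives $\inf_VF=-\min_{V^\perp}F^*$. This minimum is zero because $w^*+V^\perp=W^*$.

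(b) Since $\mathbb E[\varepsilon X]=0$, we have $\mathbb E[\|v_{t+1}-v_t\|^2\mid\mathcal F_t]\le\eta_t^2(\sigma^2+\langle e_t,Ce_t\rangle)$. Now (3.5) follows from (3.1) and (3.3). Taking expectations and multiplying by $2\bar\eta_t$, we get
$$\eta_t^2g_t\le2\bar\eta_tf_t-2\bar\eta_{t+1}f_{t+1}+\sigma^2\bar\eta_t\eta_t^2.$$
Summation gives (3.6). ∎

To pass from averages to the last iterate, we use the suffix method of Shamir and Zhang [16], in the weighted form (a) below; see also [3]. Convex combinations of iterates and a fixed point were used as comparison points in [21]. In our proof they make room for the noise $b_t$. The following elementary facts are proved in the appendix.

**Lemma 7.** *In the setting of section 3.3, put $\eta_T=1/2$ and $\Delta_s=1/r_{s+1}-1/r_s$.*

(a) $\displaystyle f_T=\frac1{r_m}\sum_{t=m}^T\eta_tf_t+\sum_{s=m}^{T-1}\Delta_s\sum_{t=s}^T\eta_t(f_t-f_s)$.

(b) $\displaystyle r_m\sum_{s=m}^{T-1}\Delta_s\alpha_s^2\le\frac1{2\beta-1}$ *and* $\displaystyle\sum_{s=m}^{T-1}\Delta_sr_s\alpha_s\le4$.

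(c) *Suppose that $p>2$, $0\le\zeta<1$, and $\eta_t\le A\Gamma_t^{-2/p}$ for $m\le t<T$. Then, with $K=K(A,p,\zeta)$,*
$$\sum_{t=s}^{T-1}\eta_t^2\tau_t^{-\zeta}\le Kr_m^{1-2/p}\tau_s^{1-\zeta},\qquad m\le s<T.$$

*Proof of Lemma 5.* The iterates up to $v_T$ do not involve $\eta_T$, so we may set $\eta_T=1/2$ and $a_T=0$. Then $r_t=\sum_{i=t}^T\eta_i$. Define
$$M_t=\sum_{i=m}^{t-1}\eta_i(c_i^\circ+n_i),\qquad\mu_t=\eta_t^2\mathbb E\|c_t^\circ+n_t\|^2,\qquad d_t=\eta_t^2(g_t+\mathbb E|a_t|_C^2).$$
The process $M_t$ is a martingale. Since $r_{t+1}\ge1/2$,
$$\sum_{t=m}^{T-1}\mu_t\le2\mathcal R,\qquad\sum_{t=m}^{T-1}\frac{d_t}{r_{t+1}}\le2\mathcal R,\qquad\frac{d_T}{r_T}=\frac{g_T}2\le f_T.\tag{4.1}$$
Let $\bar u=v_m-h$. The vector $\bar u-\bar v$ is $\mathcal F_m$-measurable, so it is orthogonal in mean to $M_t$. By (3.2), for $m\le s\le t\le T$,
$$\mathbb EF(\bar u+M_t+B_{s,t})\le2\mathbb EF(\bar v+B_{s,t})+\mathbb E\|\bar u-\bar v\|^2+\sum_{i=m}^{T-1}\mu_i\le2\mathcal R.\tag{4.2}$$
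The last inequality holds because the three terms are bounded by twice three separate parts of $\mathcal R$.

Set $\tilde v_t=v_t-M_t-B_t$ for $m\le t\le T$. By (3.3),
$$\tilde v_{t+1}=\tilde v_t-\eta_tCe_t+\eta_ta_t^\circ,$$
and we use this formula to define $\tilde v_{T+1}$. Let $u$ be $\mathcal F_s$-measurable with $\mathbb E|\tilde v_s-u|_C^2<\infty$. For $s\le t\le T$, the centered vector $a_t^\circ$ is independent of $\mathcal F_t$, so (3.4) gives
$$\mathbb E|\tilde v_{t+1}-u|_C^2\le\mathbb E|\tilde v_t-u|_C^2-2\eta_t\mathbb E\langle e_t,\tilde v_t-u\rangle+d_t.$$
By convexity, $\langle e_t,\tilde v_t-u\rangle\ge F(v_t)-F(u+M_t+B_t)$. Therefore, for $s\le n\le T+1$,
$$\mathbb E|\tilde v_n-u|_C^2+2\sum_{t=s}^{n-1}\eta_t\big(f_t-\mathbb EF(u+M_t+B_t)\big)\le\mathbb E|\tilde v_s-u|_C^2+\sum_{t=s}^{n-1}d_t.\tag{4.3}$$

First take $s=m$ and $u=\bar u$, so that $\tilde v_m-u=h$. From (4.1) and (4.2) we obtain
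$$\mathbb E|\tilde v_n-\bar u|_C^2\le7r_m\mathcal R\quad(m\le n\le T),\qquad2\sum_{t=m}^T\eta_tf_t\le7r_m\mathcal R+d_T.\tag{4.4}$$

Next take $m\le s<T$ and $u=(1-\alpha_s)\tilde v_s+\alpha_s\bar u$. Then $\tilde v_s-u=\alpha_s(\tilde v_s-\bar u)$, and
$$u+M_t+B_t=(1-\alpha_s)(v_s+M_t-M_s)+\alpha_s(\bar u+M_t+B_{s,t}).$$
Convexity, (3.1), the martingale property, and (4.2) yield
$$\mathbb EF(u+M_t+B_t)\le f_s+\frac12\sum_{i=s}^{t-1}\mu_i+2\alpha_s\mathcal R.$$
Inserting this and (4.4) into (4.3) with $n=T+1$, we find
$$2\sum_{t=s}^T\eta_t(f_t-f_s)\le7\alpha_s^2r_m\mathcal R+4\alpha_sr_s\mathcal R+\sum_{t=s}^{T-1}(d_t+r_{t+1}\mu_t)+d_T.$$
Multiply by $\Delta_s$ and sum over $s$, using $\sum_{s=m}^t\Delta_s=1/r_{t+1}-1/r_m$. Lemma 7(a), (b) and (4.4) give
$$2f_T\le7\mathcal R+\frac{7\mathcal R}{2\beta-1}+16\mathcal R+\sum_{t=m}^{T-1}\Big(\frac{d_t}{r_{t+1}}+\mu_t\Big)+\frac{d_T}{r_T}.$$
The stated bound now follows from (4.1).

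For the last assertion, let $h=P(v_m-\bar v)$, where $P$ projects onto the eigenspaces of $C$ with eigenvalues at least $r_m^{-1/2}$. As $T\to\infty$, we have $r_m\to\infty$, so $\mathbb E|h|_C^2/r_m\le r_m^{-1/2}\mathbb E\|v_m-\bar v\|^2\to0$. Since $v_m-\bar v\in V$, dominated convergence gives $\mathbb E\|v_m-\bar v-h\|^2\to0$. ∎

*Proof of Lemma 6.* Rosenthal's inequality [14] states that independent centered real random variables $\xi_i$ satisfy
$$\mathbb E\Big|\sum_i\xi_i\Big|^{2k}\le K_k\Big[\Big(\sum_i\mathbb E\xi_i^2\Big)^k+\sum_i\mathbb E|\xi_i|^{2k}\Big].$$
Apply it to each coordinate of $B_t-B_s$ and sum over the coordinates. We have $\nu(b_i^\circ)\le\nu(b_i)$ entrywise, and $\mathbb E\|b_i^\circ\|_{2k}^{2k}\le4^k\mathbb E\|b_i\|^{2k}$. The triangle inequality in $\ell^k$ and (3.7) then give $\mathbb E\|B_t-B_s\|_{2k}^{2k}\le K\delta\alpha_s^{2k}$. Since $B_m=0$ and $\alpha_m\le1$, each $B=B_{s,t}$ satisfies $\mathbb E\|B\|_{2k}^{2k}\le K\delta$.

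Since $\mathbb EB=0$,
$$2\mathbb EF(\bar v+B)-2F(\bar v)=\sum_j\mathbb E\big[S_\lambda(\bar v(j)+B(j))^2-S_\lambda(\bar v(j))^2\big].$$
For $j\in J$, the scalar version of (3.1) bounds the summand by $\mathbb EB(j)^2\le K\delta^{1/k}$. The summand is zero if the $b_t$ vanish on $J$. For $j\notin J$,
$$S_\lambda(\bar v(j)+B(j))^2\le B(j)^2\mathbf 1_{\{|B(j)|>\lambda/2\}}\le(2/\lambda)^{2k-2}B(j)^{2k}.$$
Summing over $j$ finishes the proof. ∎

The trivial splitting gives sufficiency in Theorem 2, and in Theorem 1 for $p=2$.

**Proposition 8.** *For each of the spaces $H$, every $\lambda\ge0$, and every $\rho\in\mathcal P_2$, condition (2.3) implies $f_T\to0$.*

*Proof.* By (3.6) with $\bar\eta_t=1$, the series $\sum\eta_t^2g_t$ converges. Apply Lemma 5 with $a_t=b_t=0$ and $\beta=1$. For all large $m$ and all $\bar v\in V$,
$$\limsup_{T\to\infty}f_T\le34\Big(F(\bar v)+\sum_{t\ge m}\eta_t^2(g_t+\sigma^2)\Big).$$
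Let $m\to\infty$ and use Lemma 4(a). ∎

For larger steps, we cut the spectrum of $C$ at a level that depends on the size of the residual and on $r_{t+1}$.

**Proposition 9.** *Let $H=\ell^2$, $\lambda>0$, $2<p<4$, and $\rho\in\mathcal P_p$. Suppose that $\Gamma_t\to\infty$ and that, for some $A>0$,*
$$\eta_t\le A\Gamma_t^{-2/p}\quad\text{for all }t.\tag{4.5}$$
*Then $f_T\to0$.*

*Proof.* Choose $q\in(p,4)$, and then $\gamma\in(1/2,1)$ with $\gamma(q-2)<1$. Choose an integer $k\ge2$ so large that
$$\beta:=\gamma(1-1/k)>1/2,\qquad(4-q)(k-1)>q-2.\tag{4.6}$$
Fix $m$ with $\eta_t\le1/2$ for $t\ge m$. Below, $K$ denotes constants independent of $m,s,t,T$, and $\bar v$.

*Step 1: two small quantities.* Define
$$\mathcal T_m=\sum_{t\ge m}\Big(\eta_t^2g_t+\eta_t^2\,\mathbb E\big[\varepsilon^2\mathbf 1_{\{|\varepsilon|^p>\Gamma_t\}}\big]+\eta_t\Gamma_t^{-2k/p}\Big).$$
Comparison with an integral shows that $\sum\eta_t\Gamma_t^{-a}<\infty$ for $a>1$. This covers the third series. It also covers the first, by (3.6) with $\bar\eta_t=A\Gamma_t^{-2/p}$, because $\bar\eta_t\eta_t^2\le A^2\eta_t\Gamma_t^{-4/p}$. The second series is at most
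$$A\,\mathbb E\Big[\varepsilon^2\int_0^{|\varepsilon|^p}x^{-2/p}\,dx\Big]\le K\,\mathbb E|\varepsilon|^p.$$
Hence $\mathcal T_m\to0$ as $m\to\infty$.

For $T>m$, put
$$N=r_m,\qquad L_t=N^{1/p}\tau_t^\gamma,\qquad\sigma_t^2=\mathbb E\big[\varepsilon^2\min\{1,|\varepsilon|/L_t\}^{q-2}\big],\qquad\delta_T=\sum_{t=m}^{T-1}\eta_t^2\sigma_t^2.$$
For $a\in\{p,q\}$, we have $\min\{1,x\}^{q-2}\le x^{a-2}$, and Lemma 7(c) with $\zeta=\gamma(a-2)$ gives $\sum_t\eta_t^2L_t^{2-a}\le KN^{1-a/p}$. By dominated convergence,
$$\delta_T\le K\,\mathbb E\min\big\{|\varepsilon|^p,\;N^{1-q/p}|\varepsilon|^q\big\}\to0\qquad(T\to\infty).\tag{4.7}$$

*Step 2: the splitting.* For $l=0,1,\dots$, consider the disjoint events
$$E_{t,l}=\big\{2^{-l-1}L_t<|\varepsilon_t|\le2^{-l}L_t,\ |\varepsilon_t|^p\le\Gamma_t\big\}.$$
Let $P_{t,l}$ project onto the eigenspaces of $C$ with eigenvalues at least $2^{l(q-2)}/r_{t+1}$. On $E_{t,l}$, set
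$$a_t=\varepsilon_tP_{t,l}x_t,\qquad b_t=\varepsilon_t(\mathrm{Id}-P_{t,l})x_t,\qquad c_t=0.$$
Outside these events, set $a_t=b_t=0$ and $c_t=\varepsilon_tx_t$. The definition of $\sigma_t^2$ implies
$$\sum_l2^{-l(q-2)}\,\mathbb E[\varepsilon_t^2\mathbf 1_{E_{t,l}}]\le4\sigma_t^2.\tag{4.8}$$
Since $|P_{t,l}x_t|_C^2\le2^{-l(q-2)}r_{t+1}$, it follows that $\mathbb E|a_t|_C^2\le4r_{t+1}\sigma_t^2$. Also, $\mathbb E\|c_t\|^2\le\sigma_t^2+\mathbb E[\varepsilon^2\mathbf 1_{\{|\varepsilon|^p>\Gamma_t\}}]$. Therefore
$$\sum_{t=m}^{T-1}\eta_t^2\Big(g_t+\frac{\mathbb E|a_t|_C^2}{r_{t+1}}+\mathbb E\|c_t\|^2\Big)\le5\delta_T+\mathcal T_m.\tag{4.9}$$

*Step 3: verification of (3.7).* Write $\nu(b_t)=\sum_l\nu_l$ with $\nu_l=\nu(b_t\mathbf 1_{E_{t,l}})$, and let
$$\kappa_t=L_t^2/r_{t+1}=N^{2/p-1}\tau_t^{2\gamma-1}.$$
Each coordinate of $(\mathrm{Id}-P_{t,l})X$ has second moment at most $\|C(\mathrm{Id}-P_{t,l})\|\le2^{l(q-2)}/r_{t+1}$. Together with (4.8), this gives
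$$\|\nu_l\|_\infty\le2^{-l(4-q)}\kappa_t,\qquad\|\nu_l\|_1\le4\cdot2^{l(q-2)}\sigma_t^2.$$
Use $\|\nu_l\|_k^k\le\|\nu_l\|_\infty^{k-1}\|\nu_l\|_1$ and sum the resulting geometric series, which converges by (4.6). We obtain $\|\nu(b_t)\|_k\le K\kappa_t^{1-1/k}\sigma_t^{2/k}$.

Since $\tau_t$ decreases, Lemma 7(c) with $\zeta=0$ gives $\sum_{t=s}^{T-1}\eta_t^2\kappa_t\le K\tau_s^{2\gamma}$. By Hölder's inequality,
$$\Big(\sum_{t=s}^{T-1}\eta_t^2\|\nu(b_t)\|_k\Big)^k\le K\tau_s^{2\gamma(k-1)}\delta_T=K\alpha_s^{2k}\delta_T.$$

For the other term of (3.7), observe that
$$\|b_t\|\le\min\{L_t,\Gamma_t^{1/p}\}\le2\Gamma_t^{1/p}\tau_t^\gamma.$$
The last inequality is clear if $\tau_t>1/2$. Otherwise it follows from $\Gamma_t\ge N(1-\tau_t)\ge N/2$. Using $\mathbb E\|b_t\|^2\le\sigma^2$ and (4.5), we get
$$\sum_{t=s}^{T-1}\eta_t^{2k}\mathbb E\|b_t\|^{2k}\le K\tau_s^{2\gamma(k-1)}\sum_{t\ge m}\eta_t\Gamma_t^{-2k/p}\le K\alpha_s^{2k}\mathcal T_m.$$
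So (3.7) holds with $\delta=K(\delta_T+\mathcal T_m)$.

*Step 4: conclusion.* Lemmas 5 and 6, together with (4.7) and (4.9), show that for every $\bar v\in V$,
$$\limsup_{T\to\infty}f_T\le K\big(F(\bar v)+\mathcal T_m+|J|\,\mathcal T_m^{1/k}\big).$$
The set $J$ does not depend on $m$. Let $m\to\infty$, and then use Lemma 4(a). ∎

It remains to relate (4.5) to the conditions of Theorem 1 for $p>2$. Condition (2.2) gives $\Gamma_t=O(t^{p/(p+2)})$, and hence (4.5). In turn, (4.5) gives $Q_T\le A\int_0^{\Gamma_T}x^{-2/p}dx$, which is the bound in (2.1). Conversely, for nonincreasing steps, (2.1) gives
$$\eta_T\le Q_T/\Gamma_T\le K\Gamma_T^{-2/p}\le K(T\eta_T)^{-2/p},$$
which implies (2.2). This proves the equivalence and the sufficiency in Theorem 1.

## 5. Necessity of convergence in expectation

All our examples have the following form. Let $\varphi_0,\varphi_1,\dots$ be the coordinate vectors of $\ell^2$, or the $L^2$-normalized indicators of disjoint intervals $I_j\subset[0,1]$. Then
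$$S_\lambda\Big(\sum_j s_j\varphi_j\Big)=\sum_jS_{\lambda_j}(s_j)\varphi_j,$$
where $\lambda_j=\lambda$ in $\ell^2$ and $\lambda_j=\lambda|I_j|^{1/2}$ in $L^2[0,1]$.

Let $X=\varphi_j$ with probability $\pi_j$, where $\pi_0\ge1/2$. Given $X=\varphi_0$, let $Y$ be uniform on $\{0,2\}$. Given $X=\varphi_j$ with $j\ge1$, let $Y$ be uniform on $\{\pm Y_j\}$ for a number $Y_j>0$. Then $w^*=\varphi_0$, and $\rho\in\mathcal P_p$ whenever $Y\in L^p(\rho)$.

The choice $\pi_0=1$ is a one-dimensional problem with $\inf_w\mathbb E|w-Y|=1$. By the theorem of [9] quoted in section 1, convergence on any $\mathcal P_p$ implies (1.3). We therefore assume (1.3) in this section.

Fix $j\ge1$, and abbreviate $\pi=\pi_j$, $y=Y_j$, $\xi_t=\langle v_t,\varphi_j\rangle$, and $\omega_t=S_{\lambda_j}(\xi_t)$. This coordinate contributes $\omega_t^2$ to $\|w_t-w^*\|^2$. At time $t$ it is selected with probability $\pi$, and then $\xi_{t+1}=\xi_t-\eta_t\omega_t\pm\eta_ty$ with a fair sign. Otherwise it does not change. Hence
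$$\mathbb E\xi_{t+1}^2\ge\mathbb E\xi_t^2-2\pi\eta_t\mathbb E[\xi_t\omega_t]+\pi y^2\eta_t^2,\qquad\xi_t\omega_t=\lambda_j|\omega_t|+\omega_t^2\le\xi_t^2.\tag{5.1}$$

Part (a) of the next proposition completes the proof of Theorem 1.

**Proposition 10.** *Let $H=\ell^2$ and $\lambda>0$.*

(a) *For $2\le p<\infty$ and any positive step sizes, convergence on $\mathcal P_p$ implies (2.1).*

(b) *For nonincreasing step sizes, convergence on $\mathcal P_\infty$ implies $\eta_t=O(t^{-2/7})$.*

*Proof.* (a) For large $T$, consider a coordinate with
$$\pi=\frac1{4\Gamma_T},\qquad y^2=\frac{8(1+\lambda)^2\Gamma_T}{Q_T}.$$
By (5.1), $\mathbb E\xi_{t+1}^2\ge(1-2\pi\eta_t)\mathbb E\xi_t^2+\pi y^2\eta_t^2$. Since $\prod_{t\le T}(1-2\pi\eta_t)\ge1-2\pi\Gamma_T=1/2$,
$$\mathbb E\xi_{T+1}^2\ge\tfrac12\pi y^2Q_T=(1+\lambda)^2.$$
As $|\xi_{T+1}-\omega_{T+1}|\le\lambda$, it follows that $\mathbb E\omega_{T+1}^2\ge1$.

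The quantity $\pi y^p$ is a constant multiple of $(\Gamma_T^{1-2/p}/Q_T)^{p/2}$. If (2.1) fails, we can therefore choose $T_1<T_2<\cdots$ whose parameters satisfy $\pi_j(1+Y_j^p)\le2^{-j-1}$. The resulting measure lies in $\mathcal P_p$, and $\mathbb E\|w_{T_j+1}-w^*\|^2\ge1$ for all $j$.

(b) Suppose that $t\eta_t^{7/2}$ is unbounded. By monotonicity, so is $T\eta_{2T}^{7/2}$. Take $T$ for which this number is large and $\eta_T\le1$. All sums below run over $T\le t<2T$. Put
$$\eta=\eta_{2T},\qquad c=2\lambda^2+1,\qquad y=1,\qquad\pi=c\Big/\sum\eta_t^2,\qquad\Omega=\max_{T\le t\le2T}\mathbb E\omega_t^2.$$
Then $\pi\le c/(T\eta^2)$ and $\pi\sum\eta_t\le c/\eta$. Summing (5.1) and using $\mathbb E\xi_{2T}^2\le2\lambda^2+2\Omega$, we get
$$1\le4c\,\Omega/\eta+2\lambda\pi\sum\eta_t\mathbb E|\omega_t|.\tag{5.2}$$

Suppose that $\omega_t\ne0$ and the coordinate is selected, and let $x=(1-\eta_t)|\omega_t|$. The conditional mean of $\omega_{t+1}^2$ is then at least
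$$\tfrac12(x+\eta_t)^2+\tfrac12(x-\eta_t)_+^2\ge x^2+\tfrac12\eta_t^2.$$
Thus $\mathbb E\omega_{t+1}^2\ge(1-2\pi\eta_t)\mathbb E\omega_t^2+\frac12\pi\eta_t^2\Pr(\omega_t\neq0)$. Summation gives $\pi\sum\eta_t^2\Pr(\omega_t\ne0)\le6c\,\Omega/\eta$. Since
$$2\eta_t|\omega_t|\le\eta^{-1/2}\big(\eta_t\omega_t^2+\eta_t^2\mathbf 1_{\{\omega_t\ne0\}}\big),$$
inequality (5.2) yields $1\le(4+7\lambda)c\,\Omega\,\eta^{-3/2}$.

A block of $\lceil(4+7\lambda)c\,\eta^{-3/2}\rceil$ such coordinates therefore has expected squared error at least 1 at some time in $[T,2T]$. Its total probability is $O(1/(T\eta_{2T}^{7/2}))$. Choose blocks along a sequence $T\to\infty$ so that these probabilities add up to at most $1/2$. This gives a measure in $\mathcal P_\infty$ for which convergence fails. ∎

In $L^2[0,1]$, the effective thresholds $\lambda_j$ can be arbitrarily small. This accounts for the difference between the two spaces.

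**Proposition 11.** *In the setting of Theorem 2, convergence on $\mathcal P_\infty$ implies (2.3).*

*Proof.* Suppose that $Q_T\to\infty$, and choose $T_1<T_2<\cdots$ with $Q_{T_i}\ge2^{i+4}$. For each $i\ge1$, take a block of $T_i$ coordinates with
$$y=1,\qquad\pi=2^{-i-1}/T_i,\qquad\lambda_j\le\tfrac12\min_{t\le T_i}\eta_t.$$
The last condition is automatic if $\lambda=0$. Otherwise it holds when the intervals are short enough.

For each $t\le T_i$, a given coordinate of this block is selected at time $t$, and at no other time up to $T_i$, with probability $\pi(1-\pi)^{T_i-1}\ge\pi/2$. On that event, $|\xi_{T_i+1}|=\eta_t$ and $|\omega_{T_i+1}|\ge\eta_t/2$. These events are disjoint, so
$$\mathbb E\|w_{T_i+1}-w^*\|^2\ge T_i\pi Q_{T_i}/8\ge1\quad\text{for every }i.\qquad∎$$

Since $\mathcal P_\infty\subset\mathcal P_p\subset\mathcal P_2$, Propositions 8 and 11 prove the equivalence in Theorem 2.

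## 6. Almost sure convergence and convergence rates

*Completion of the proof of Theorem 2.* We use the supermartingale argument of [9, section 6]. By (3.5), the process $F(v_t)+\frac12\sigma^2\sum_{i\ge t}\eta_i^2$ is a nonnegative supermartingale for large $t$. Hence $F(v_t)$ converges almost surely. Its limit is zero by Proposition 8 and Fatou's lemma, and (3.2) gives $\|w_t-w^*\|\to0$. ∎

For the rates we use a third splitting, in which $b_t$ vanishes on the set $J$.

*Proof of Theorem 3.* (a) Here $K$ depends only on $p,\lambda,\Theta$. Let $v^*\in\partial\Psi(w^*)$ satisfy $|v^*|_C^2\le\Theta$. Then $F(v^*)=0$ and $\nabla F(v^*)=0$, so $f_1\le\Theta/2$ by (3.1). The set $J=\{j:|v^*(j)|>\lambda/2\}$ has at most $4\Theta/\lambda^2$ elements. We apply Lemma 5 with
$$m=1,\qquad\bar v=v^*,\qquad h=-v^*,\qquad\beta=\tfrac12(1+1/p).$$
Put $N=T^{p/(2p+2)}$. Then $\eta=\frac12N^{-1-2/p}$, $\eta T=N/2$, and $N/2\le r_1\le N$. The last two terms of $\mathcal R$ add up to at most $2\Theta/N$, and (3.6) gives $\sum_{t<T}\eta^2g_t\le K/N$.

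Fix $t<T$ and let $r=2r_{t+1}\ge1$. Let $D$ be the diagonal operator with entries $r^{-1}$ on $J$ and $r^{-2/p}$ elsewhere, and put $U=(C+D)^{-1}x_t$. Then $x_t=CU+DU$, and
$$\Lambda:=\langle x_t,U\rangle=|CU|_C^2+r\|\mathbf 1_JDU\|^2+r^{2/p}\|\mathbf 1_{J^c}DU\|^2\le r.\tag{6.1}$$
The operator $G=(C+D)^{-1}-(C+r^{-2/p}\mathrm{Id})^{-1}$ has rank at most $|J|$ and satisfies $0\le G\le(C+D)^{-1}$. Hence $\langle X,GX\rangle\le r$ and
$$\mathbb E\langle X,GX\rangle=\operatorname{tr}(C^{1/2}GC^{1/2})\le|J|.$$
Moreover,
$$\Lambda\le r^{2/p}+\langle x_t,Gx_t\rangle\le r^{2/p}\big(1+\langle x_t,Gx_t\rangle^{1-2/p}\big).$$
Hölder's inequality now gives $\mathbb E[\varepsilon_t^2\Lambda]\le Kr^{2/p}$.

With $\varepsilon_t'=\varepsilon_t\mathbf 1_{\{|\varepsilon_t|^p\le r\}}$, define
$$a_t=\varepsilon_t'CU,\qquad b_t=\varepsilon_t'\mathbf 1_{J^c}DU,\qquad c_t=\varepsilon_t'\mathbf 1_JDU+(\varepsilon_t-\varepsilon_t')x_t.$$
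By (6.1) and $\mathbb E(\varepsilon_t-\varepsilon_t')^2\le\Theta r^{2/p-1}$,
$$\frac{\mathbb E|a_t|_C^2}{r_{t+1}}+\mathbb E\|c_t\|^2\le Kr_{t+1}^{2/p-1},\qquad\mathbb E\|b_t\|^2\le K,\qquad\|b_t\|^2\le2r_{t+1}.$$
So the parts $a_t$ and $c_t$ contribute at most $K\eta\int_0^Nx^{2/p-1}dx\le K/N$ to $\mathcal R$.

Take $k=\lceil p\rceil$. Since $\|\nu(b_t)\|_k\le\mathbb E\|b_t\|^2$, the left side of (3.7) is at most
$$K(\eta r_s)^k+K\eta r_s(\eta^2r_s)^{k-1}\le K(\eta r_s)^k.$$
Furthermore,
$$\eta r_s\le2\eta r_{s+1}=2\eta\,\alpha_s^2\,r_1^{2\beta}r_{s+1}^{1-2\beta}\le K\alpha_s^2N^{-1/p}.$$
Thus (3.7) holds with $\delta=K/N$. Since $b_t$ vanishes on $J$, Lemma 6 bounds the first term of $\mathcal R$ by $K/N$. Therefore $\mathbb E\|w_T-w^*\|^2\le2f_T\le K/N$.

(b) We use the two-point method [19, Chapter 2]. Put
$$\pi=(16T)^{-p/(2p+2)}\le\tfrac12,\qquad y=\pi^{-1/p},\qquad x=\sqrt\pi/y\le\tfrac12,$$
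and let $u_1=(1,1,0,\dots)/\sqrt2$ and $u_2=(1,-1,0,\dots)/\sqrt2$. Under $\rho_\pm$, let $(X,Y)=(u_1,\sqrt2)$ with probability $1-\pi$. Otherwise let $X=u_2$, and let $Y\in\{-y,y\}$ have conditional mean $\pm\sqrt\pi$.

The targets $w_\pm^*=\sqrt2u_1\pm\sqrt\pi u_2$ have positive first and second coordinates. Hence $v_\pm^*=w_\pm^*+\sqrt2\lambda u_1\in\partial\Psi(w_\pm^*)$, and
$$|v_\pm^*|_C^2=\frac{2(1+\lambda)^2}{1-\pi}+1\le\Theta,\qquad\mathbb E|\varepsilon|^p\le\pi(2y)^p\le\Theta.$$
So $\rho_\pm\in\mathcal P_p(\Theta)$. The Kullback–Leibler divergence between the two laws of the sample is
$$T\pi x\log\frac{1+x}{1-x}\le4T\pi x^2=\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Since $\|w_+^*-w_-^*\|=2\sqrt\pi$, under one of the two measures the event $\|\hat w-w^*\|^2\ge\pi$ has probability at least $1/4$. This proves (b). ∎

## Appendix: Proof of Lemma 7

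(a) Let $\bar f_s=r_s^{-1}\sum_{t=s}^T\eta_tf_t$. The sum $\sum_{t=s}^T\eta_t(f_t-f_s)$ equals both $r_s(\bar f_s-f_s)$ and $r_{s+1}(\bar f_{s+1}-f_s)$. Its product with $\Delta_s$ is therefore $\bar f_{s+1}-\bar f_s$. Sum over $s$ and note that $\bar f_T=f_T$.

(b) For $x\in[r_{s+1},r_s]$, we have $\alpha_s\le(x/r_m)^\beta$. We also have $r_s\le2x$, because $\eta_s\le1/2\le r_{s+1}$. Since $\Delta_s=\int_{r_{s+1}}^{r_s}x^{-2}dx$, the two expressions are at most
$$r_m\int_0^{r_m}(x/r_m)^{2\beta}\frac{dx}{x^2}=\frac1{2\beta-1}\qquad\text{and}\qquad2\int_0^{r_m}(x/r_m)^\beta\frac{dx}x=\frac2\beta\le4.$$

(c) Put $\tau_{m-1}=1$. For $m\le t<T$,
$$\eta_t=r_m(\tau_{t-1}-\tau_t),\qquad\Gamma_t\ge r_m(1-\tau_t),\qquad\tau_{t-1}\le2\tau_t.$$
Hence
$$\sum_{t=s}^{T-1}\eta_t^2\tau_t^{-\zeta}\le2Ar_m^{1-2/p}\int_0^{\tau_{s-1}}(1-x)^{-2/p}x^{-\zeta}dx\le4Ar_m^{1-2/p}\tau_s^{1-\zeta}\int_0^1(1-x)^{-2/p}x^{-\zeta}dx,$$
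where the last step rescales the variable by $\tau_{s-1}\le1$. The final integral is finite because $p>2$ and $\zeta<1$. ∎

## References

[1] M. Benaïm, *Dynamics of stochastic approximation algorithms*, in Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, pp. 1–68.

[2] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, 2011.

[3] A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko, *Optimal linear decay learning rate schedules and further refinements*, arXiv:2310.07831, 2023.

[4] D. L. Donoho and I. M. Johnstone, *Ideal spatial adaptation by wavelet shrinkage*, Biometrika, 81 (1994), pp. 425–455.

[5] Z.-C. Guo, A. Christmann, and L. Shi, *Optimality of robust online learning*, arXiv:2304.10060, 2023.

[6] Z.-C. Guo and L. Shi, *Fast and strong convergence of online learning algorithms*, arXiv:1710.03600, 2017.

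[7] Q. Jin, *On convergence rates of stochastic mirror descent method under the discrepancy principle*, arXiv:2611.38552, 2026.

[8] Q. Jin, X. Lu, and L. Zhang, *Stochastic mirror descent method for linear ill-posed problems in Banach spaces*, arXiv:2207.06584, 2022.

[9] Y. Lei and D.-X. Zhou, *Learning theory of randomized sparse Kaczmarz method*, SIAM J. Imaging Sci., 11 (2018), pp. 547–574.

[10] J. Lin and D.-X. Zhou, *Learning theory of randomized Kaczmarz algorithm*, J. Mach. Learn. Res., 16 (2015), pp. 3341–3365.

[11] D. A. Lorenz, S. Wenger, F. Schöpfer, and M. Magnor, *A sparse Kaczmarz solver and a linearized Bregman method for online compressed sensing*, in Proc. IEEE International Conference on Image Processing, 2014, pp. 1347–1351.

[12] S. Petra, *Randomized sparse block Kaczmarz as randomized dual block-coordinate descent*, An. Şt. Univ. Ovidius Constanţa, 23 (2015), pp. 129–149.

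[13] A. Rastogi, T. A. Bubba, T. Helin, and L. Ratti, *Statistical inverse learning and $\ell^1$-regularization*, arXiv:2607.07468, 2026.

[14] H. P. Rosenthal, *On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables*, Israel J. Math., 8 (1970), pp. 273–303.

[15] F. Schöpfer and D. A. Lorenz, *Linear convergence of the randomized sparse Kaczmarz method*, Math. Program., 173 (2019), pp. 509–536.

[16] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes*, in Proc. International Conference on Machine Learning, 2013, pp. 71–79.

[17] L. Tondji, A. A. Mahamat, and I. Tondji, *Accelerated exact recovery from noisy data via averaging and noise-aware adaptive Bregman–Kaczmarz*, arXiv:2607.16003, 2026.

[18] L. Tondji, I. Tondji, and D. A. Lorenz, *Adaptive Bregman–Kaczmarz: An approach to solve linear inverse problems with independent noise exactly*, arXiv:2309.06186, 2023.

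[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[20] W. Yin, *Analysis and generalizations of the linearized Bregman method*, SIAM J. Imaging Sci., 3 (2010), pp. 856–877.

[21] M. Zamani and F. Glineur, *Exact convergence rate of the last iterate in subgradient methods*, arXiv:2307.11134, 2023.
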